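# Greedy k-means++ with One Lloyd Step Is Near-Optimal on Balanced, Equal-Variance, High-Dimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The default k-means routine of Scikit-learn picks each seed greedily among $\ell\approx\ln k$ sampled candidates and then runs Lloyd's algorithm. Chen et al. recently proved that this seeding is $O((\ln\ln k)^2)$-approximate on balanced, light-tailed clusters whose pairwise distances are all of order $k^\theta$ times their radius.

We show that the complete routine is asymptotically optimal on a class of inputs with no separation at all. Take $n$ points from a balanced mixture of $k$ spherical Gaussians with equal variances and arbitrary means, in dimension at least a fixed power of $\ell+\ln n$. For $\ell\ge2$, with high probability over the sample, greedy k-means++ followed by one Lloyd step has expected approximation ratio $1+O(1/\ell)$. For $\ell\le k/16$, no rule for choosing among the candidates has a better rate. On the same class, k-means++ can have ratio $\Omega(\ln k)$ after any number of Lloyd steps. In arbitrary dimension, we obtain the ratio $1+O(\ln^2\ell/\ell)$ for balanced clusters with exponential tails at a common scale and separation polynomial in $\ell+\ln n$.

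## 1 Introduction

The k-means problem asks for $k$ centers that minimize the sum of squared distances from $n$ given points to their nearest centers. It is usually solved by choosing $k$ seeds and improving them with the heuristic of Lloyd [1982].

The k-means++ seeding of Arthur and Vassilvitskii [2007] samples each seed with probability proportional to its current cost. Its worst-case expected ratio is $2\ln k+O(1)$ [Reddy, 2026]. Scikit-learn [Pedregosa et al., 2011] uses the greedy variant from the same 2007 paper: it draws $\ell=2+\lfloor\ln k\rfloor$ candidates per step and keeps the one that lowers the cost most. Worst-case analysis argues against this choice. The ratio of the greedy variant is $\Omega(\ell\log k)$ [Bhattacharya et al., 2020], and in fact $\tilde\Theta(\ell^3\log^3k)$ for $\ell\le k^{0.1}$ [Grunau et al., 2023].

Chen et al. [2025] gave the first analysis in its favor. Their instances have clusters of comparable sizes and exponential tails, with all distances between clusters equal to $\Theta(k^\theta)$ radii. For $0<\theta\le1/2$ and $\ell=\ln k+\Theta(1)$, they obtain the ratio $O((\ln\ln k)^2)$, against $\Omega(\ln k)$ for k-means++.

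This bound grows with $k$, and it needs a very particular arrangement of the clusters. A user of the routine hopes for more, namely an output that is nearly optimal and that improves with additional candidates. We prove guarantees of this kind.

### 1.1 Our Results and Contributions

Put $N=\ell+\ln n$. In the upper bounds, $\ell\ge2$ and the cost is measured after one Lloyd step. Further steps can only lower it.

**Theoretical challenge.** A candidate from a cluster that already has a seed can defeat a candidate from a cluster that has none. The reason is that it may be slightly closer to many uncovered clusters at once. The proof of Lemma 3 in Chen et al. [2025] bounds the gain of such a candidate by the cost of its own cluster, which leaves this effect out. In general the effect is real. With unequal cluster sizes, it forces ratio $\Omega(\ell)$ even on spherical Gaussians (Theorem 4).

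**Main theoretical result.** Consider a balanced sample from $k$ Gaussians $\mathcal N(\mu_i,I_d)$ with $d\ge N^{33}$. The means are arbitrary: they may coincide or be spread over any number of scales. With high probability over the sample, the expected ratio is
$$1+O(1/\ell)$$
(Theorem 1 and Corollary 1). So two candidates give a constant ratio, and the default $\ell$ gives $1+O(1/\ln k)$. The result extends to non-spherical covariances of equal trace and large effective dimension. Balance is unnecessary once $d\ge\ell^4k^2\ln n$.

For $\ell\le k/16$ the rate is tight, for every selection rule and any number of Lloyd steps. For $\ell=1$ the ratio can be $\Omega(\ln k)$ (Theorem 3).

**Separated clusters in any dimension.** Suppose the optimal clusters are balanced and have exponential tails at the scale of the average radius. If they are $\Omega(N^{25})$ radii apart, the expected ratio is $1+O(\ln^2\ell/\ell)$ (Theorem 2). For finite versions of the instances of Chen et al. with $\ln n=k^{o(1)}$, this is $1+O((\ln\ln k)^2/\ln k)$.

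**When clusters are close together.** If the means are much closer than the radius $\sqrt d$, a low cost says little about which components were found. For balanced identity-covariance mixtures with $d\ge N^{33}$ and separation $d^{7/16}N^3$, we show that only an $O(1/\ell)$ fraction of the components is missed in expectation (Theorem 5).

The exponents above are not optimized, and the results should be read as asymptotic statements.

**Analysis overview.** A seed is wasted either because no useful candidate was drawn, or because a useful candidate lost. A potential argument shows that the first cause costs $O(1/\ell)$.

For the second cause, we give every candidate a twin drawn from the same cluster. The twins have the same joint law as the candidates, so on average the winner's twin gains no more than the winner. This bounds what remains to be gained from a covered cluster in terms of the small improvements that its seed made. We then control those improvements through a monotone quantity: the current cost times the expected gain of the next step never increases.

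### 1.2 Other Related Work

Bamas et al. [2024] show that $D^\alpha$ seeding with $\alpha>2$ has constant ratio on balanced Gaussian mixtures of comparable variances, where k-means++ seeding can have ratio $\Omega(\ln k)$. They also give balanced, light-tailed instances on which greedy seeding alone has a ratio that is unbounded in $\ell$. Constant ratios are known with additional centers [Wei, 2016], with local search [Lattanzi and Sohler, 2019], and, with constant probability, for a random $k$ [Rozhoň, 2026].

Ostrovsky et al. [2012] obtain near-optimal cost from Lloyd-type methods when $k$ centers are much cheaper than $k-1$. For balanced clusters, this requires a separation of $\Omega(\sqrt k)$ radii. Kumar and Kannan [2010] and Lu and Zhou [2016] analyze Lloyd's method on separated mixtures after a spectral initialization. Lederman et al. [2026] show that in high dimension and high noise, Lloyd's method can stay at its initial partition.

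Concentration of distances is a classical tool for Gaussian mixtures [Dasgupta and Schulman, 2007]. Algorithms designed around it handle our instances easily, and they recover components at smaller separation than Theorem 5 requires. Our subject is the unmodified default routine, for which we know of no earlier $1+o(1)$ guarantee without separation.

### 1.3 Organization

Section 2 defines the instances. Section 3 proves the upper bounds, with one lemma deferred to Appendix A. Section 4 gives the lower bounds, Section 5 counts the missed clusters, and Section 6 concludes.

## 2 Preliminaries

**k-Means Clustering.** Let $k\ge2$, and let $X\subset\mathbb R^d$ consist of $n\ge2k$ distinct points. Write $\varphi(x,S)=\min_{c\in S}\|x-c\|^2$ and $\varphi(X,S)=\sum_x\varphi(x,S)$. Let $\mathsf{OPT}$ be the least cost of $k$ centers, and let $\mathsf{ALG}$ be the cost of the output of Algorithm 1.

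**Algorithm 1** (greedy k-means++ and one Lloyd step)

1. Let $S_1=\{x_1\}$, where $x_1$ is a uniform point of $X$ or the best of $\ell$ uniform points. Our results hold for both conventions.
2. In step $t=1,\dots,k-1$, draw $\ell$ independent candidates with probabilities $\varphi(x,S_t)/\varphi(X,S_t)$. The *winner* $x_{t+1}$ is a candidate minimizing $\varphi(X,S_t\cup\{x\})$. Set $S_{t+1}=S_t\cup\{x_{t+1}\}$.
3. Assign each $x$ to a nearest seed $c(x)\in S_k$, and return the centroids of the resulting cells.

The seeding with $\ell=1$ is k-means++. Outside Section 4 we assume $\ell\ge2$.

**Definition 1.** Let $X$ be partitioned into nonempty clusters $C_1,\dots,C_k$ with associated vectors $\mu_1,\dots,\mu_k$, and write $\mu(x)=\mu_i$ for $x\in C_i$. For $\sigma\ge0$ and $\rho>0$, the instance is *$(\sigma,\rho)$-predictable* if
$$\Big|\,\|x-y\|-\sqrt{\sigma^2+\|\mu(x)-\mu(y)\|^2}\,\Big|\le\rho\qquad\text{for all }x\ne y.$$
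It is *$\beta$-balanced* if $n/(\beta k)\le|C_i|\le\beta n/k$ for all $i$.

The cost of a cell $P$ about its centroid is $\frac1{2|P|}\sum_{x,y\in P}\|x-y\|^2$. This gives the following.

**Observation 1.** *Let $X$ be $(\sigma,\rho)$-predictable with $\varepsilon=\rho/\sigma\le1/2$. The cost of a partition into $k$ cells lies between $(1-\varepsilon)^2$ and $(1+\varepsilon)^2$ times*
$$\frac{\sigma^2(n-k)}2+\sum_P\frac1{2|P|}\sum_{x,y\in P}\|\mu(x)-\mu(y)\|^2 .$$
*The lower bound also holds for fewer cells. In particular, $\mathsf{OPT}$ lies within the same factors of $\sigma^2(n-k)/2$.*

**Normalization.** In the upper-bound proofs we scale so that $\rho=1$, and we put $B=\sigma+1$. Each point has mass $k/n$, and $\int_Yf=\frac kn\sum_{y\in Y}f(y)$. Thus $X$ has mass $k$, and $C_i$ has mass $w_i\in[1/\beta,\beta]$.

Put $\delta(x,y)=\|x-y\|$ for $x\ne y$, and $\delta(x,x)=(\sigma-1)_+$. Then $\delta$ satisfies the inequality of Definition 1 for all pairs, including $x=y$. Define
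$$a_S(y)=\min_{c\in S}\delta(y,c),\qquad G_S(x)=\int_X\big(a_S(y)^2-\delta(y,x)^2\big)_+\,dy .$$
We call $G_S(x)$ the *gain* of $x$, and we write $a_t$ and $G_t$ when $S=S_t$. Let
$$\omega_t(x)=\varphi(x,S_t),\qquad \varphi_t=\int_X\omega_t,\qquad F_t=\int_Xa_t^2,\qquad A_t=\max_ya_t(y).$$
We write $\varphi_t(C)$ and $F_t(C)$ for the integrals over $C$. All these quantities are nonincreasing in $t$.

A cluster is *covered* if it contains a seed, and $u_t$ is the number of clusters not covered by $S_t$. We use $\mathbb E_t$ for expectation given the history up to $S_t$. The symbols $\lesssim$ and $O_\beta$ hide factors that depend only on $\beta$. Finally, $L=\ell+\ln k$ and $N=\ell+\ln n$.

**Observation 2.**

- *(a) The winner has the largest gain among the candidates. Moreover, $G_t(x_{t+1})=F_t-F_{t+1}\le\varphi_t-\varphi_{t+1}$ and $\varphi_t\le F_t\le2\varphi_t$.*
- *(b) If $x$ and $x'$ share a cluster, then $\delta(x,x')\le B$, and $|\delta(y,x)-\delta(y,x')|\le2$ for all $y$. Hence $a_t\le B$ on covered clusters, and $a_t$ varies by at most $2$ on each cluster.*
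- *(c) If $x\in C_i$, then $G_t(x)\ge F_t(C_i)-B^2w_i$.*
- *(d) If $S$ meets the cluster of $x$, then the integrand of $G_S(x)$ at $y$ is at most $4a_S(y)$.*

*Proof.* Outside $S_t$ we have $a_t^2=\omega_t\ge(\sigma-1)_+^2$. On $S_t$ we have $a_t=(\sigma-1)_+$. So $F_t-\varphi_t=t\frac kn(\sigma-1)_+^2$, and (a) follows because $n\ge2k$. Part (b) is immediate from Definition 1, and it implies (c). For (d), use $a_S(y)\le\delta(y,x)+2$. □

## 3 Approximation Guarantee of Greedy k-Means++

This section proves the following results.

**Theorem 1.** *Let $X$ be $(\sigma,\rho)$-predictable with $\varepsilon=\rho/\sigma\le1/2$. If $X$ is $\beta$-balanced, then*
$$\mathbb E[\mathsf{ALG}]\le\big(1+O(1/\ell)+O_\beta(L^3\varepsilon^{1/4})\big)\,\mathsf{OPT}.$$
*For arbitrary cluster sizes, $\mathbb E[\mathsf{ALG}]\le(1+O(1/\ell+\ell k\varepsilon))\,\mathsf{OPT}$.*

**Corollary 1.** *Draw the points independently, those of $C_i$ from $\mathcal N(\mu_i,\Sigma_i)$. Let the means be arbitrary, let all $\Sigma_i$ have the same trace $V>0$, and put $d_*=V/\max_i\|\Sigma_i\|$. With probability at least $1-1/n$ over the sample, the expected ratio of Algorithm 1 is*

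- *$1+O_\beta(1/\ell)$, if the sizes are $\beta$-balanced and $d_*\ge N^{33}$;*
- *$1+O(1/\ell)$ for arbitrary sizes, if $d_*\ge\ell^4k^2\ln n$.*

For spherical Gaussians, $d_*=d$.

**Theorem 2.** *Let the optimal clusters of $X$ be $\beta$-balanced, with centroids $\mu_i$. Suppose that for some $b>0$:*

- *for all $i$ and $h\ge0$, at most a $2e^{-h}$ fraction of $C_i$ is at distance $hb$ or more from $\mu_i$;*
- *$\mathsf{OPT}\ge b^2n/\beta$;*
- *$\|\mu_i-\mu_j\|\ge\beta bN^{25}$ for all $i\ne j$.*

*Then $\mathbb E[\mathsf{ALG}]\le(1+O_\beta(\ln^2\ell/\ell))\,\mathsf{OPT}$.*

**Proof Outlines.** Lemma 1 says that candidates from covered clusters seldom have a large gain. Lemma 2 turns this into a bound on the cost that a Lloyd step might fail to remove. The two theorems apply Lemma 2 with different measures of that cost.

**Definition 2 (Distraction).** Let $X_t^{\rm cov}$ be the union of the clusters covered by $S_t$. The *distraction* in step $t$ is
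$$T_t=\frac1{\varphi_t}\int_{X_t^{\rm cov}}\omega_t(x)\min\{G_t(x),\beta A_t^2\}\,dx .$$

**Lemma 1 (Distraction Lemma).** *On a $\beta$-balanced, $(\sigma,1)$-predictable instance:*

*(1a) For every $A^*\ge8B$, $\ \mathbb E\sum_{t<k:\,A_t>A^*}T_t\lesssim L^2B^2k\,(A^*)^{-1/4}$.*

*(1b) If $\sigma\ge2$, then $\mathbb E\sum_{t<k}T_t\lesssim L^2\sigma^{7/4}k$.*

The proof is in Appendix A. The next lemma charges each wasted step the average cost of a remaining cluster, as in the analyses of k-means++ by Arthur and Vassilvitskii [2007] and Dasgupta [2013]. Its constants do not depend on $\beta$. It therefore applies to arbitrary sizes, with $\beta=n$ in Definition 2.

**Lemma 2.** *Let $0\le\eta\le1/(2+2\ln k)$. Let $z_{t,i}\ge0$ and $M_t\ge0$ be determined by $S_t$, and put $Z_t=\sum_iz_{t,i}$. Suppose that:*

*(2a) $z_{t,i}\le\varphi_t(C_i)$, $\ z_{t,i}=0$ if $C_i$ is covered, and $M_t$ is nonincreasing with $M_t\le Z_t$.*

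*(2b) $G_t(x)\ge z_{t,i}/2$ for all $x\in C_i$.*

*(2c) If $Z_t>0$ and some candidate of step $t$ lies in $C_i$, then $M_{t+1}\le M_t\big(1-(1-\eta)z_{t,i}/Z_t\big)$.*

*Then, with $H_t=\max_{s\le t}(\varphi_s-Z_s)$,*
$$\mathbb E[M_k]\le\frac{23}\ell\,\mathbb E[H_k]+6\ell\;\mathbb E\!\!\sum_{t<k:\,Z_t>0}\!\!T_t .$$

*Proof.* Independently *mark* each candidate, with probability $z_{t,i}/\varphi_t(C_i)$ if it lies in $C_i$. A step is *successful* if some candidate is marked and the winner lies in an uncovered cluster.

Let $v_1=k-1$, and decrease $v_t$ by one in each successful step. Then $v_t\ge\max\{u_t,k-t\}$. Define
$$\Phi_t=M_t\Big(1-\frac{k-t}{v_t}\Big),$$
and put $\Phi_t=0$ if $v_t=0$, in which case $M_t=0$. Thus $\Phi_1=0$ and $\Phi_k=M_k$.

Let $\tau$ be the first $t$ with $M_t\le H_t/\ell$, or $k$ if there is none. Then
$$M_k\le\Phi_\tau+H_k/\ell. \tag{1}$$

Fix $t<\tau$, and write $v=v_t$ and $r=k-t$. The probability that no candidate is marked is
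$$p_t=\Big(1-\frac{Z_t}{\varphi_t}\Big)^\ell\le\Big(\frac{H_t}{H_t+M_t}\Big)^\ell\le\frac12 .$$
Given that a mark exists, the first marked candidate lies in $C_i$ with probability $z_{t,i}/Z_t$. At most $u_t\le v$ of these probabilities are nonzero. By (2c) and Cauchy–Schwarz,
$$\mathbb E_t[M_{t+1}\mid\text{a mark exists}]\le M_t\Big(1-\frac{1-\eta}v\Big). \tag{2}$$

Let $q_t$ be the probability that a mark exists and the winner lies in a covered cluster. Suppose this happens with the $j$-th candidate, $x$, as the winner. Then $x$ is unmarked. By (2b), the first marked candidate among the others lies in a cluster with $z_{t,i}\le2G_t(x)$. The other candidates are independent of $x$, so given $x$ this has probability at most $\min\{1,2u_tG_t(x)/Z_t\}$. Also $M_t/v\le Z_t/u_t\le\beta A_t^2$. Summing over $j$ gives
$$q_tM_t/v\le2\ell T_t. \tag{3}$$

We now bound $\Phi_{t+1}$, reading $(v-r)/(v-1)$ as $0$ when $v=1$. After a successful step, $\Phi_{t+1}=M_{t+1}\frac{v-r}{v-1}$. After an unsuccessful step, $\Phi_{t+1}\le M_{t+1}\frac{v-r}v+\frac{M_t}v$.

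Set aside the term $M_t/v$, which occurs with probability $p_t+q_t$. Without a mark, what remains is at most $\Phi_t$. With a mark, it is at most $M_{t+1}\frac{v-r}{v-1}$. By (2), this has conditional expectation at most $\Phi_t(1+\frac{\eta}{v-1})\le\Phi_t(1+\frac{2\eta}r)$ if $v\ge2$, and it is zero if $v=1$. Hence
$$\mathbb E_t[\Phi_{t+1}]\le\Big(1+\frac{2\eta}r\Big)\Phi_t+\frac{p_tM_t}{v_t}+2\ell T_t .$$
Since $\prod_{r<k}(1+2\eta/r)\le e$,
$$\mathbb E[\Phi_\tau]\le e\;\mathbb E\sum_{t<\tau}\Big(\frac{p_tM_t}{v_t}+2\ell T_t\Big). \tag{4}$$

Finally, (2) and $p_t,\eta\le1/2$ give $\mathbb E_t[M_t-M_{t+1}]\ge M_t/(4v_t)$. Therefore
$$\mathbb E\sum_{t<\tau}\frac{p_tM_t}{v_t}\le4\,\mathbb E\sum_{t<\tau}\Big(\frac{H_k}{H_k+M_t}\Big)^{\ell}(M_t-M_{t+1})\le4\,\mathbb E\int_0^\infty\Big(\frac{H_k}{H_k+m}\Big)^{\ell}dm=\frac{4\,\mathbb E[H_k]}{\ell-1}.$$
Together with (1) and (4), this proves the lemma. □

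*Proof of Theorem 1.* Apply Lemma 2 with
$$z_{t,i}=(F_t(C_i)-B^2w_i)_+,\qquad M_t=(F_t-B^2k)_+,\qquad\eta=0.$$
If $z_{t,i}>0$, then $C_i$ is uncovered and $F_t(C_i)=\varphi_t(C_i)$. So (2a) holds.

Observation 2(c) gives (2b). It also shows that a candidate in $C_i$ forces $M_{t+1}\le(M_t-z_{t,i})_+$. This implies (2c), because $M_t\le Z_t$. Moreover, $H_k\le B^2k=O(\sigma^2k)$. In the balanced case, (1b) now yields
$$\mathbb E[M_k]\le\big(O(1/\ell)+O_\beta(L^3\varepsilon^{1/4})\big)\sigma^2k .$$

For arbitrary sizes, Observation 2(d) and Cauchy–Schwarz give $G_t\le4\sqrt{kF_t}$ on covered clusters. Since $F_t\ge(\sigma-1)^2k$,
$$T_t\le\frac{B^2k}{\varphi_t}\cdot4\sqrt{kF_t}\le\frac{8B^2k}{\sigma-1}.$$
Thus $\mathbb E[M_k]=O(1/\ell+\ell k\varepsilon)\,\sigma^2k$.

It remains to analyze the Lloyd step. The term of a cell in Observation 1 is the cost of its vectors $\mu(x)$ about their own centroid. The sum of these terms is therefore at most $\sum_x\|\mu(x)-\mu(c(x))\|^2$. By Definition 1,
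$$a_k(x)^2\ge(1-\varepsilon)^2\big(\sigma^2+\|\mu(x)-\mu(c(x))\|^2\big).$$
Consequently
$$\int_X\|\mu(x)-\mu(c(x))\|^2\,dx\le\frac{F_k}{(1-\varepsilon)^2}-\sigma^2k\le4M_k+O(\varepsilon)\sigma^2k .$$
As $n-k\ge n/2$, Observation 1 gives $\mathsf{ALG}/\mathsf{OPT}\le1+O(\varepsilon+M_k/(\sigma^2k))$. Taking expectations finishes the proof. □

*Proof of Corollary 1.* A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$. It deviates from its mean by $h$ or more with probability at most $2e^{-h^2/(2K^2)}$ [Boucheron et al., 2013].

Put $\lambda=\max_i\|\Sigma_i\|$. For two sample points, $\|x-y\|$ is such a function with $K^2=2\lambda$, and its second moment is $2V+\|\mu(x)-\mu(y)\|^2$. Take $h^2=12\lambda\ln n$ and a union bound over the pairs. With probability at least $1-1/n$, the sample is predictable with
$$\sigma^2=2V,\qquad\rho=5\sqrt{\lambda\ln n},\qquad\varepsilon\le4\sqrt{(\ln n)/d_*}. \tag{5}$$
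Substitute these values into Theorem 1. □

*Proof of Theorem 2.* The tail bound puts every point within $b\ln(2n)$ of its centroid. So $X$ is $(0,\rho)$-predictable with $\rho=2b\ln(2n)\le2bN$. After normalization, $B=1$ and $F_t=\varphi_t$. The centroids are at least $\Delta=\beta N^{24}/2$ apart, and $\mathsf{OPT}\gtrsim b^2k\gtrsim k/N^2$.

Let $z_{t,i}=\varphi_t(C_i)$ for uncovered clusters, let $z_{t,i}=0$ otherwise, and let $M_t=Z_t$. An uncovered cluster has $z_{t,i}\ge w_i(\Delta-1)^2$, so (2a) and (2b) hold.

Suppose a candidate lies in an uncovered cluster $C_i$. Then the winner gains at least $z_{t,i}-\beta$. Among covered clusters it can help only its own, and by at most $\beta$. Hence $M_{t+1}\le M_t-z_{t,i}+2\beta$. This gives (2c) with $\eta=2\beta^2/(\Delta-1)^2\le1/(2+2\ln k)$.

Here $H_k$ is the largest total cost of the covered clusters during the run. If $c_i$ is the first seed of $C_i$, then
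$$H_k\le\mathsf{OPT}+\beta\sum_{i\text{ covered}}\|c_i-\mu_i\|^2 .$$
On an uncovered cluster, the sampling probabilities differ by a factor of at most $4$. So with probability at most $8e^{-h}$, a given candidate lies in an uncovered cluster at distance $hb$ or more from its centroid. Each seed therefore contributes at most
$$b^2\int_0^\infty2h\min\{1,8\ell e^{-h}\}\,dh=O(b^2\ln^2\ell)$$
to the sum in expectation. Thus $\mathbb E[H_k]\lesssim\mathsf{OPT}\ln^2\ell$.

If $Z_t>0$, then $A_t>\Delta/2$. Lemma 2 and (1a) give
$$\mathbb E[M_k]\lesssim\frac{\ln^2\ell}\ell\,\mathsf{OPT}+\frac{L^3k}{N^6}\lesssim\frac{\ln^2\ell}\ell\,\mathsf{OPT}.$$

Finally, $\mathsf{ALG}\le\int_X\|x-\mu(c(x))\|^2dx$. On covered clusters, $\mu(c(x))=\mu(x)$. On the others, $\|x-\mu(c(x))\|\le2\|x-c(x)\|$. Hence $\mathsf{ALG}\le\mathsf{OPT}+4M_k$. □

## 4 Approximation Lower Bounds

Costs in this section are not normalized, and a center with an empty cell stays where it is. Both constructions use the fact that Lloyd's method cannot move a center between groups of points that are far apart. Awasthi et al. [2015] use the same obstruction. The logarithmic bound below extends the seeding bounds of Arthur and Vassilvitskii [2007] and Bamas et al. [2024] to the output of Lloyd's method.

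**Theorem 3.** *There are constants $c,C>0$ with the following property. Let $k\ge C$ be even, $1\le\ell\le k/16$, and $d\ge C\ell^2\ln k$. There are means $\mu_i$ such that, with probability at least $1-1/n$, a sample of $k$ points from each $\mathcal N(\mu_i,I_d)$ satisfies the following. For every rule that selects one of the $\ell$ candidates in each step,*

- *the expected number of uncovered clusters is at least $ck/\ell$, and*
- *the expected ratio after any number of Lloyd steps is at least $1+c/\ell$.*

*For $\ell=1$, another choice of means makes this ratio at least $c\ln k$.*

*Proof.* By (5), we may assume that the sample is predictable, with $\sigma^2=2d$ and with $\varepsilon\ell$ below a small constant of our choice. In particular, $\varepsilon\le1/10$.

Arrange the means in $k/2$ pairs. The two means of a pair are at squared distance $\kappa\sigma^2$, where $\kappa\ge1$. Place the pairs so far apart that Lloyd's method moves no center between them, and so that the first $k/2$ seeds fall in distinct pairs with probability at least $1/2$. Condition on this event. Outside it, the ratio is at least $1$.

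Call a pair *open* while it has exactly one seed, and let $U$ be the final number of open pairs. Each open pair contains an uncovered cluster and forms a single cell in every Lloyd step. By Observation 1, the ratio is at least
$$(1-4\varepsilon)(1+\kappa U/k). \tag{6}$$
Exactly $k/2$ steps remain, so $U$ also equals the number of these steps whose winner lies outside the open pairs.

Suppose that $u\le k/8$ pairs are open. Their cost is at most $2ku\cdot2\kappa(1+\varepsilon)^2\sigma^2$. The other pairs contain at least $k^2/2$ points that are not seeds, each of cost at least $(1-\varepsilon)^2\sigma^2$. So all candidates miss the open pairs with probability at least
$$p(u)=(1+12\kappa u/k)^{-\ell}.$$

Fix $\theta>0$. If $U\le\theta$, then for each integer $u\in(\theta,k/8]$ some step begins with exactly $u$ open pairs. Counting only the first such step for each $u$ gives $\mathbb E[U]\ge\Pr[U\le\theta]\sum_up(u)$. We also have $\mathbb E[U]\ge\theta\Pr[U>\theta]$. Hence
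$$\mathbb E[U]\ge\frac12\min\Big\{\theta,\sum_{\theta<u\le k/8}p(u)\Big\}.$$

Take $\kappa=1$ and $\theta=k/(16\ell)$. Then $p(u)\ge e^{-3/2}$ for $u\le2\theta$, so $\mathbb E[U]=\Omega(k/\ell)$. For $\ell=1$, take instead $\kappa=k/12$ and $\theta=\ln k$. Then $p(u)=1/(1+u)$, so $\mathbb E[U]=\Omega(\ln k)$. The bounds on the ratio follow from (6). □

The next result shows that balance cannot be dropped from Corollary 1 in polylogarithmic dimension.

**Theorem 4.** *Let $k$ be large, $2\le\ell\le k^{0.05}$, and $C\ln k\le d\le\sqrt k$ for a large constant $C$. There are $k$ Gaussians $\mathcal N(\mu_i,I_d)$ and unequal sample sizes, with $n\le2k^{1.1}$, such that the following holds with probability $1-o(1)$ over the sample. Greedy k-means++ followed by any number of Lloyd steps has expected ratio $\Omega(\ell)$.*

*Proof.* Draw $n_0=\lceil k^{1.1}\rceil$ *heavy* points from $\mathcal N(0,I_d)$, and put $D^2=100\ell n_0d$. Note that $d=o(D)$ and $D=o(k)$. Every other component contributes one point. There are $k-3$ *light* components, with means $De_j$ for unit vectors $e_j$. The last two means are at distance $D/2$ from each other and extremely far from all the rest.

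Choose the $e_j$ independently and uniformly. By (5), standard concentration bounds and a union bound, the following hold with probability $1-o(1)$:

- The sample is predictable with $\varepsilon\le1/10$, and each point is within $2\sqrt d$ of its mean.
- $|\langle e_i,e_j\rangle|\le1/10$ for all $i\ne j$.
- For all heavy points $x\ne x'$, at least $k/5$ indices $j$ satisfy $\langle e_j,x'-x\rangle\ge1/2$.

For the last item, $\|x'-x\|\ge\sqrt d$, so the indices qualify independently with probability at least $1/4$. By averaging, we may fix the $e_j$.

With probability $1-o(1)$, the first seed $x$ is heavy and the second lies in the remote pair. From then on, a light candidate saves $(1+o(1))D^2$, and the remaining remote point saves $(1/4+o(1))D^2$.

Consider the next $\lfloor k/10\rfloor$ steps, for as long as $x$ is the only heavy seed. Each candidate is heavy with probability at least $n_0d/(2kD^2)=1/(200\ell k)$. So with probability $\Omega(1)$, a heavy candidate $x'$ appears. It saves at least $2D\langle e_j,x'-x\rangle-O(d)\ge D/2$ on each of at least $k/10$ uncovered light points. Since $kD/20>2D^2$, a second heavy seed is chosen. The remote point can win only when no candidate is light, which happens in these steps with total probability $O(1/k)$.

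After the second heavy seed, whenever $r$ steps remain, at least $r$ light points are uncovered. The cost of all other points is at most $0.3D^2$. So no candidate is light with probability at most $(3r)^{-2}$, and these probabilities sum to less than $1/5$.

Thus, with probability $\Omega(1)$, the remote pair ends with a single center and costs at least $D^2/10$. Since $\mathsf{OPT}\le2n_0d$, the ratio is then at least $5\ell$. □

## 5 Analysis of Coverage

We now count uncovered clusters when the means may be much closer than $\sigma$.

**Theorem 5.** *Let $X$ be $\beta$-balanced and $(\sigma,\rho)$-predictable, with $\sigma>0$ and $\varepsilon=\rho/\sigma$. Suppose the $\mu_i$ are pairwise at least $\Delta$ apart, where $10\rho\sigma\le\Delta^2\le\sigma^2$. Then*
$$\frac{\mathbb E[u_k]}k\lesssim\frac1\ell+L^3\varepsilon^{1/4}\,\frac{\sigma^2}{\Delta^2}.$$
*Moreover, all but at most $2u_k$ clusters contain exactly one seed and lie entirely in its cell.*

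For identity-covariance Gaussians with $d\ge N^{33}$ and means at least $d^{7/16}N^3$ apart, take $\Delta=\min\{d^{7/16}N^3,\sigma\}$. By (5), the bound becomes $O_\beta(1/\ell)$, which matches the rate in Theorem 3.

*Proof.* Normalize as in Section 2. Points in different clusters have squared distance at least
$$\big(\sqrt{\sigma^2+\Delta^2}-1\big)^2\ge B^2+\Delta^2-5\sigma\ge B^2+\Delta^2/2 .$$
So each point of a covered cluster is assigned to a seed of that cluster. At most $u_k$ clusters have two or more seeds, which proves the last assertion.

The same inequality has two further consequences. Every point of an uncovered cluster has gain at least $g=\Delta^2/(2\beta)$. It also costs more than every point of a covered cluster. Hence a candidate lies in an uncovered cluster with probability at least $u_t/(\beta k)$.

Call a step *wasted* if its winner lies in a covered cluster, and put $\theta=\beta k/\ell$. In a wasted step, either all candidates lie in covered clusters, or one that does has gain at least $g$. Since $g\le\beta A_t^2$, this has probability at most $e^{-u_t/\theta}+\ell T_t/g$.

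Let $W$ count the wasted steps with $u_t>\theta$. The total number of wasted steps is $u_k$, so $u_k\le\theta+W$. For each value of $u_t$, at most one step is not wasted. Therefore
$$\mathbb E[W]\le\sum_{u>\theta}e^{-u/\theta}+\frac{\mathbb E[W]}e+\frac\ell g\,\mathbb E\sum_{t<k}T_t .$$
The first sum is at most $\theta$. Rearrange and apply (1b). □

## 6 Conclusions

On balanced, equal-variance Gaussian mixtures of sufficiently high dimension, a second candidate removes the logarithmic loss of k-means++. With $\ell$ candidates and one Lloyd step, the worst relative excess over this class is $\Theta(1/\ell)$ for $2\le\ell\le k/16$. The default routine is therefore asymptotically optimal there as $k\to\infty$.

Three questions remain. The first is the smallest dimension at which this behavior begins, since our exponents are far from practical. The second is whether the separation $d^{7/16}$ in Section 5 can be lowered to about $d^{1/4}$, where pairwise distances start to distinguish the components. The third is what repeated Lloyd steps achieve when the variances differ.

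## A Missing Proofs in Section 3

We derive Lemma 1 from three auxiliary lemmas. Put
$$\gamma_t=\mathbb E_t[G_t(x_{t+1})],\qquad\Psi_t=\varphi_t\gamma_t .$$
The first lemma bounds the gain that a later winner would have had at an earlier time.

**Lemma 3.** *For $t\le s<k$, we have $\varphi_s\,\mathbb E_s[G_t(x_{s+1})]\le\Psi_t$. In particular, $\Psi_s\le\Psi_t$.*

*Proof.* Fix $g\ge0$. Let $\pi_s$ and $\pi_t$ be the probabilities of the set $\{x:G_t(x)>g\}$ under the sampling distributions of steps $s$ and $t$. Since $\omega_s\le\omega_t$, we have $\pi_s\le(\varphi_t/\varphi_s)\pi_t$.

The function $f(\pi)=1-(1-\pi)^\ell$ is increasing and concave on $[0,1]$, with $f(0)=0$. As $\varphi_t/\varphi_s\ge1$, it follows that $f(\pi_s)\le(\varphi_t/\varphi_s)f(\pi_t)$.

Integrating over $g$ shows that the expected maximum of $G_t$ over the candidates of step $s$ is at most $\Psi_t/\varphi_s$. This proves the first assertion. The second follows from $G_s\le G_t$. □

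The second lemma bounds the gain that is left in a cluster just after it receives a seed.

**Lemma 4.** *Let $Q_s=\int_C\omega_{s+1}G_{s+1}$, where $C$ is the cluster of $x_{s+1}$. For every $\Lambda\ge2$,*
$$\mathbb E\sum_{s<k:\ \varphi_s\le\Lambda k}Q_s\lesssim B^2k\,\Lambda^{3/4}\ln(\Lambda k).$$

*Proof.* Define the truncated gain of step $s$ by
$$Y_s=\int_X\min\{a_s(y)^2-a_{s+1}(y)^2,\ 4a_s(y)\}\,dy .$$
We first show that $\mathbb E_s[Q_s]\le16\beta B^2\,\mathbb E_s[Y_s]$, and then bound the sum of the $Y_s$.

*Twins.* For each candidate of step $s$, independently draw a twin from the sampling distribution conditioned on that candidate's cluster. The $\ell$ twins are again independent samples from the sampling distribution.

Let $x=x_{s+1}$, and let $x'$ be its twin. The value $G_s(x')$ is at most the largest gain among the twins, and that largest gain has mean $\gamma_s$. So $\mathbb E_s[G_s(x')]\le\mathbb E_s[G_s(x)]$. Adding $x$ and $x'$ in either order gives
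$$G_s(x)+G_{S_s\cup\{x\}}(x')=G_s(x')+G_{S_s\cup\{x'\}}(x).$$
Consequently
$$\mathbb E_s[G_{s+1}(x')]\le\mathbb E_s[G_{S_s\cup\{x'\}}(x)]\le\mathbb E_s[Y_s], \tag{7}$$
where the last inequality uses Observation 2(d).

Given the candidates and the winner, $x'$ has density $\omega_s/\varphi_s(C)$ on $C$. We claim that
$$\omega_{s+1}\le16\beta B^2\,\frac{\omega_s}{\varphi_s(C)}\quad\text{on }C. \tag{8}$$
If $\max_Ca_s\le4B$, this follows from $\varphi_s(C)\le16\beta B^2$ and $\omega_{s+1}\le\omega_s$. Otherwise, $S_s$ does not cover $C$, and $a_s$ varies on $C$ by a factor of at most $2$. Then $\varphi_s(C)\le4\beta\omega_s$ on $C$, while $\omega_{s+1}\le B^2$. So (8) holds in both cases. Together, (7) and (8) give the stated bound on $\mathbb E_s[Q_s]$.

*Summing the truncated gains.* We consider only steps with $\varphi_s\le\Lambda k$. By Observation 2(a), their gains sum to at most $\Lambda k$, and $\gamma_s^2\le\Psi_s\le(\Lambda k)^2$. A step with $\Psi_s\le1$ has $\mathbb E_s[Y_s]\le\gamma_s\le1$. Such steps contribute at most $k$ in total.

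Group the other steps into *windows* according to the interval $(2^j,2^{j+1}]$ that contains $\Psi_s$. By Lemma 3, each window consists of consecutive steps. There are $O(\ln(\Lambda k))$ windows.

Put $h=\Lambda^{1/4}$. Fix a window with first step $t$, and a point $y$. Call a step $s$ of the window *early* if $a_s(y)>a_t(y)-h$.

The early steps come first. The last of them contributes at most $4a_t(y)$ to the integrand of $\sum_sY_s$ at $y$. By telescoping, the other early steps contribute at most $2h\,a_t(y)$ together.

A step that is not early contributes only if $\delta(y,x_{s+1})<a_s(y)$. In that case the integrand of $G_t(x_{s+1})$ at $y$ is at least $a_t(y)^2-a_s(y)^2\ge2h\,a_s(y)$. The contribution is at most $4a_s(y)$, and hence at most $2/h$ times this integrand.

Integrating over $y$, and summing over the steps $s$ of the window, we obtain
$$\sum_sY_s\le(2h+4)\int_Xa_t+\frac2h\sum_sG_t(x_{s+1}).$$
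Here $\int_Xa_t\le\sqrt{kF_t}\le k\sqrt{2\Lambda}$. The start $t$ of the current window is known at time $s$, so Lemma 3 gives $\mathbb E_s[G_t(x_{s+1})]\le\Psi_t/\varphi_s\le2\gamma_s$. Summing over all windows,
$$\mathbb E\sum_{s<k:\ \varphi_s\le\Lambda k}Y_s\le k+O\big(hk\sqrt\Lambda\,\ln(\Lambda k)\big)+\frac{4\Lambda k}h=O\big(k\Lambda^{3/4}\ln(\Lambda k)\big).\qquad□$$

The third lemma limits how long the largest distance can stay at one scale. Its two cases follow the division into easy and hard steps of Grunau et al. [2023].

**Lemma 5.** *Let $A\ge16B$. From any state with $A_t\le A$,*
$$\mathbb E_t\sum_{t\le s<k:\ A_s>A/2}\frac{A^2}{\varphi_s}\lesssim\ln k .$$

*Proof.* Call a cluster *far* at time $s$ if it contains a point with $a_s>A/2$, and let $f_s$ be the number of far clusters. Put $g=A^2/(8\beta)$. On a far cluster, $a_s\ge A/2-2\ge3A/8$. Such a cluster is therefore uncovered and has cost at least $g$. By Observation 2(c), each of its points has gain at least $g$.

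Consider the nonnegative, nonincreasing potential
$$\sum_{j=1}^{f_s}\frac1j+\ln\Big(1+\frac{F_s}g\Big).$$
At time $t$ it is at most $1+\ln k+\ln(1+8\beta k)$. It suffices to show that it falls by at least $g/(6\varphi_s)$ in expectation whenever $f_s\ge1$.

Let $q$ be the probability that one of the candidates $2,\dots,\ell$ has gain at least $g$. If $q\ge1/2$, the logarithm falls in expectation by at least $g/(2(F_s+g))\ge g/(6\varphi_s)$.

If $q<1/2$, then with probability at least $f_sg/(2\varphi_s)$ the first candidate lies in a far cluster and wins. In that event the harmonic sum falls by at least $1/f_s$. □

*Proof of Lemma 1.* For $A\ge16B$, the *phase with bound $A$* is the set of steps with $A/2<A_t\le A$. When $\sigma\ge2$, we also use a *final phase* with bound $A=8B$, which consists of the steps with $A_t\le8B$.

From any state in a phase, the expected sum of $1/\varphi_t$ over the rest of the phase is $O_\beta(L/A^2)$. For the final phase this follows from $\varphi_t\ge(\sigma-1)^2k/2$. For the other phases it is Lemma 5.

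Fix a phase with bound $A$. Let $t_i$ be its first step at which $C_i$ is already covered, and put
$$K_i=\int_{C_i}\omega_{t_i}\min\{G_{t_i},\beta A^2\},$$
with $K_i=0$ if there is no such step. The integrand can only decrease after time $t_i$. Conditioning at the stopping time $t_i$ therefore gives
$$\mathbb E\sum_{t\text{ in the phase}}T_t\lesssim\frac L{A^2}\;\mathbb E\sum_iK_i . \tag{9}$$

Put $\Lambda=A^{16/7}$. We divide the covered clusters into three types, according to the first seed $x_{s+1}$ that each received. This seed may have been chosen before the phase began.

*Type 1: $s=0$, or $a_s(x_{s+1})>3A$.* These seeds are pairwise more than $3A$ apart. Suppose that $y$ contributes to $G_{t_i}(x)$ for some $x\in C_i$. Then $\delta(y,x)<A$, so $y$ is within $A+2\le3A/2$ of the first seed of $C_i$. Each $y$ therefore contributes to at most one cluster of this type. By Observation 2(d), it contributes at most $4A$. Hence these clusters have $\sum K_i\le4\beta B^2Ak$.

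*Type 2: $a_s(x_{s+1})\le3A$ and $\varphi_s>\Lambda k$.* In a step with $\varphi_s>\Lambda k$, a candidate has $a_s\le3A$ with probability at most $9A^2/\Lambda$. So the expected number of clusters of this type is at most $9\ell kA^2/\Lambda$. Each of them has $K_i\le\beta^2B^2A^2$.

*Type 3: all others.* These have $\varphi_s\le\Lambda k$ and $K_i\le Q_s$, with distinct $s$ for distinct clusters. Lemma 4 bounds their sum.

Adding the three bounds,
$$\mathbb E\sum_iK_i\lesssim B^2k\Big(A+\frac{\ell A^4}\Lambda+\Lambda^{3/4}\ln(\Lambda k)\Big)\lesssim B^2kA^{12/7}\big(\ell+\ln(Ak)\big)\lesssim B^2kLA^{7/4}.$$
By (9), the expected distraction of the phase is $O_\beta(L^2B^2kA^{-1/4})$.

Summing over $A=2A^*,4A^*,\dots$ proves (1a). Taking $A^*=8B$ and adding the final phase proves (1b). □
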